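# Analysis of relaxation schedules without overrelaxation: how far hierarchical SSOR can be improved on Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical SSOR (HSSOR) improves on SSOR without parameters or factorization, by reading the matrix entries several times in a nested order. We determine how much any order can achieve. We consider all schedules of relaxations, on whole or partial rows, that read each off-diagonal entry at most $k$ times and do not overrelax. The gain of the resulting approximate inverse $M$ is the gap $1-\|I-MA\|_A$ divided by the gap of the Jacobi method.

Over all Stieltjes matrices, the supremum of the gain lies between $12k^2-12k+3$ and $12k^2+3$. Thus ordering alone can give a quadratic gain, as Chebyshev acceleration does. The matrices that show this are extremely large, and we prove that for order $N$ the gain is $O(k\log^2(kN))$.

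With at most $r$ visits to each unknown, the gain is at most $2r+1$. This is sharp for the three-dimensional Dirichlet model problem as $h\to0$. There HSSOR has $r=8$ and limiting gain $7.297\ldots$, so no such schedule with eight visits beats it by more than a factor $2.33$ in the limit.

**Keywords:** iterative method, preconditioners, SSOR, Stieltjes matrix, random walk, lower bound

**AMS classification:** 65F08, 65F10, 60J10

## 1 Introduction

The cheapest preconditioners for a linear system
$$Ax=b$$
are made from the entries of $A$ alone. The Jacobi and Gauss–Seidel methods and SSOR with $\omega=1$ are of this kind. They compute no pivots and need no spectral information. They differ only in the order in which the entries are used, and in how often.

Kumar [10] analyzed a further member of this family, HSSOR, which applies SSOR recursively to planes, lines and points. It is the case RNF(0,0) of the relaxed nested factorization [11], which goes back to [1]. For the periodic model problem, [10] estimates the condition number as about $0.006h^{-2}$, and its experiments show fewer iterations than SSOR or ILU(0). Modified pivots lead to $O(h^{-1})$ in Fourier analysis [12], but they need the construction phase that HSSOR avoids. We ask how much can be gained if the only resource is to read the entries again, in a well-chosen order.

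Earlier results suggest a gain proportional to the work. Varga [15] showed that, for a Stieltjes matrix, no ordering makes Gauss–Seidel asymptotically more than twice as fast as Jacobi. Arbitrary sequences of whole-row relaxations correspond to the controlled diffusions of Paterson et al. [14] and of Florescu, Peres and Rácz [4]. On $\mathbb Z^d$, an energy argument shows that these need the same order of work as plain sweeps. Quadratic gains are normally obtained from parameters: Chebyshev acceleration [5] with $k$ matrix products gains a factor $(k+1)^2$ in the ill-conditioned limit.

HSSOR, however, relaxes with parts of rows. We show that with partial rows the linear law fails, and we find the law that replaces it. Let $\Gamma_k$ be the supremum of the gain over Stieltjes matrices and over schedules without overrelaxation that read each entry at most $k$ times. Theorems 1 and 4 give
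$$3(2k-1)^2\;\le\;\Gamma_k\;\le\;12k^2+3 .$$
We know of no earlier superlinear example, and of no earlier upper bound independent of the row lengths.

The extremal matrices are Laplacian-like matrices of very large weighted graphs, not discretizations of differential equations. Theorem 3 shows that a gain of order $k^2$ requires order at least $\exp(c\sqrt k)$. For the model problem the linear law survives, and Theorem 5 gives its exact constant per visit.

We use several existing ideas. The schedules are a form of chaotic relaxation [2], with stored products as in the implementation of SSOR by Conrad and Wallach [3]. Walk expansions and probabilistic interpretations of iterations are standard [7, 13]. Theorem 2 adapts an energy argument of the type used in [4, 14]. The example uses random increasing sequences with indistinguishable subsequences, due to Jakobsen [8, 9]; see also [6].

Section 2 defines the schedules and places HSSOR among them. Section 3 proves the upper bounds, and Section 4 constructs the example. Section 5 compares the methods on the model problem, and Section 6 concludes.

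## 2 Model problem and the preconditioners

Throughout, $A$ is an irreducible Stieltjes matrix of order $N\ge2$. That is, it is symmetric positive definite with nonpositive off-diagonal entries and a connected graph. A symmetric diagonal scaling gives
$$A=I-J,\qquad J=J^T\ge0,\qquad J_{ii}=0 .$$
Let $\mu\in(0,1)$ be the spectral radius of $J$, and let $\varphi>0$ be its unit Perron vector. The sign $\le$ between matrices is entrywise, and $\preceq$ is the order of quadratic forms.

**Definition 1.** A *schedule* $\sigma$ is a finite sequence of *visits* $(i_t,S_t)$, $t=1,\dots,K$, where $S_t\subseteq\{j:J_{i_tj}>0\}$. It acts on a vector $b$ as follows. Initially $x=b$ and all registers $z_{ij}$ are zero. The visit $(i,S)$ performs
$$z_{ij}:=x_j\quad(j\in S),\qquad x_i:=b_i+\sum_jJ_{ij}z_{ij}. \tag{1}$$
The final $x$ is denoted by $M_\sigma b$. The visit *reads* the entries $(i,j)$ with $j\in S$, since only these products have to be recomputed.

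**Notation 1.** The integer $k\ge1$ bounds the number of times any entry is read, with $(i,j)$ and $(j,i)$ counted as different entries. The integer $r$ bounds the number of visits to any unknown. Visits with $S=\emptyset$ have no effect and may be deleted.

A visit that reads the whole row is a Gauss–Seidel relaxation. A forward sweep reading the lower triangle, followed by a backward sweep reading the upper triangle, is SSOR. Repeating this pair $p$ times gives $p$ steps of SSOR, with $k=p$ and $r=2p$.

A *walk* is a sequence $j_0,\dots,j_m$ with positive *weight* $\prod_{l=1}^m J_{j_lj_{l-1}}$. It is *carried* by $\sigma$ if the entries $(j_1,j_0),\dots,(j_m,j_{m-1})$ are read at some visits $t_1<\dots<t_m$. Walks of length zero are carried and have weight one.

**Lemma 1.** $(M_\sigma)_{ij}$ is the total weight of the carried walks from $j$ to $i$.

*Proof.* Use induction on the number of visits. The register $z_{ij}$ holds the value that $x_j$ had just before the last reading of $(i,j)$, or zero if there was none. A walk with last step $j\to i$ is carried exactly when the rest of it is carried by the visits before that reading. The claim now follows from (1). ∎

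**Definition 2.** A matrix $M$ is *dominated* by $\sigma$ if $M\le M_\sigma$. The *gain* of an approximate inverse $M$ is
$$\gamma(M)=\frac{1-\|I-MA\|_A}{1-\mu}.$$
We write $\Gamma_k$ for the supremum of $\gamma(M)$ over all $A$ and all $M$ dominated by a schedule that reads each entry at most $k$ times.

Domination is the precise meaning of "without overrelaxation". It admits every combination of carried walks in which no walk has a larger coefficient than it has in $A^{-1}=\sum_mJ^m$.

The Jacobi method has gain one. If $M$ is symmetric and the spectrum of $MA$ lies in $(0,1]$, then $\gamma(M)=\lambda_{\min}(MA)/\lambda_{\min}(A)$.

The model problem is the seven-point Dirichlet Laplacian on an $n\times n\times n$ grid, with $h=1/(n+1)$. Here
$$J=\sum_{l=1}^3(L_l+L_l^T),\qquad \mu=\cos\pi h,$$
where $L_l$ has the entries $1/6$ in the positions $(i,i-e_l)$. In this scaling, the HSSOR preconditioner of [10] is $B_3$, where
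$$B_0=I,\qquad B_l=(B_{l-1}-L_l)B_{l-1}^{-1}(B_{l-1}-L_l^T). \tag{2}$$

**Lemma 2.** $B_3^{-1}$ is dominated by a schedule with $k=4$ and $r=8$.

*Proof.* Put $M_l=B_l^{-1}$. By (2),
$$M_l=\sum_{p,q\ge0}(M_{l-1}L_l^T)^q\,M_{l-1}\,(L_lM_{l-1})^p .$$
So $M_l$ sums the *walks of level $l$*. These consist of some steps $+e_l$ followed by some steps $-e_l$, with walks of level $l-1$ before, between and after them. Walks of level zero have length zero. The steps in direction $l$ determine this decomposition, so each walk occurs once.

On a single point, let $\sigma_0$ be one empty visit. On an $l$-dimensional block, let $\sigma_l$ run $\sigma_{l-1}$ on the sub-blocks $1,\dots,n$ and then on the sub-blocks $n,\dots,1$. In each forward run, the first visit to a point $i$ also reads $(i,i-e_l)$, if that entry exists. In each backward run, the first visit to $i$ also reads $(i,i+e_l)$, if it exists.

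We claim that every walk of level $l$ starting at $i$ is carried by the visits of $\sigma_l$ after the first visit to $i$. Assign each step $\pm e_l$ to the first visit to its endpoint in the corresponding forward or backward run. By induction, the next piece of level $l-1$ is carried by the rest of that run. The initial piece is carried in the same way by the forward run containing $i$. This proves the claim.

Finally, $\sigma_3$ visits each point $8$ times and reads each entry of direction $l$ exactly $2^{3-l}$ times. ∎

## 3 Upper bounds for the gain

Put
$$P_{ij}=\frac{J_{ij}\varphi_j}{\mu\varphi_i},\qquad \pi_i=\varphi_i^2,\qquad \langle F\rangle=\sum_{i,j}\pi_iP_{ij}F_{ij}.$$
The matrix $P$ is stochastic and $\pi_iP_{ij}=\pi_jP_{ji}$. Hence $\langle\cdot\rangle$ is an average that is unchanged when $i$ and $j$ are exchanged.

**Notation 2.** Run (1) with $P$ in place of $J$ and with $b=(1,\dots,1)^T$. Let $x_i(t)$ and $z_{ij}(t)$ be the values after $t$ visits. By induction, they are nondecreasing in $t$, and $z_{ij}(t)\le x_j(t)\le t+1$. Put
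$$X_i=x_i(K)\ge1,\qquad G=\sum_i\pi_iX_i .$$

**Lemma 3.** If $M\le M_\sigma$, then $\gamma(M)\le G$. If $M$ is also symmetric, then $\lambda_{\min}(MA)\le(1-\mu)G$.

*Proof.* By Lemma 1, with sums over the carried walks,
$$\varphi^TM\varphi\le\varphi^TM_\sigma\varphi=\sum\mu^m\pi_{j_m}P_{j_mj_{m-1}}\cdots P_{j_1j_0}\le G.$$
The Rayleigh quotient of $MA$ at $\varphi$ in the $A$ inner product is $(1-\mu)\varphi^TM\varphi$. Both claims follow. ∎

For a *level* $s\in(0,X_i]$, let $t_i(s)$ be the first $t\ge0$ with $x_i(t)\ge s$, and put $\zeta_{ij}(s)=z_{ij}(t_i(s))$. By (1),
$$s\le x_i(t_i(s))=1+\sum_jP_{ij}\zeta_{ij}(s). \tag{3}$$
For adjacent $i$ and $j$, define two subsets of $(0,X_i]\times(0,X_j]$:
$$R_{ij}=\{(s,s'):s'\le\zeta_{ij}(s)\},\qquad R'_{ij}=\{(s,s'):s\le\zeta_{ji}(s')\}.$$
The first is a union of rectangles,
$$R_{ij}=\bigcup_{t\text{ reads }(i,j)}\{s:t_i(s)\ge t\}\times(0,x_j(t)], \tag{4}$$
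and the second has the same form with $i$ and $j$ exchanged. A visit to $i$ does not change $x_j$. Hence $t_j(s')<t_i(s)$ on $R_{ij}$, and $t_i(s)<t_j(s')$ on $R'_{ij}$. In particular, **the two sets are disjoint**.

We test (3) against the weight
$$W_X(s)=(X-s)^{-1/2}-X^{-1/2}\quad(0<s<X),\qquad \int_0^XW_X=\sqrt X .$$
Define
$$H_{ij}=\int_0^{X_i}W_{X_i}(s)\,(s-\zeta_{ij}(s))\,ds+\int_0^{X_j}W_{X_j}(s)\,(s-\zeta_{ji}(s))\,ds .$$
Then (3) and symmetry give
$$\langle H\rangle\le\big\langle\sqrt{X_i}+\sqrt{X_j}\big\rangle. \tag{5}$$
The next lemma bounds $H_{ij}$ from below using only the number of readings of the two entries.

**Lemma 4.** Let $a=\sqrt{X_i}$, $b=\sqrt{X_j}$ and $c=\min(a,b)$. Then
$$H_{ij}\ge\tfrac12(a+b)(a-b)^2+\frac{c^3}{6k^2}.$$

*Proof.* Write $U=a^2$, $V=b^2$, $R=R_{ij}$ and $R'=R'_{ij}$, and assume $U\ge V$. For $\lambda>0$, put $y_X(\lambda)=(\lambda+X^{-1/2})^{-2}$. Then $W_X(s)>\lambda$ exactly when $s>X-y_X(\lambda)$. With $p=U-y_U(\lambda)$ and $p'=V-y_V(\lambda)$, we obtain $H_{ij}=\int_0^\infty\Phi(\lambda)\,d\lambda$, where
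$$\Phi=\tfrac12(U^2-p^2+V^2-p'^2)-|R\cap\{s>p\}|-|R'\cap\{s'>p'\}| .$$
Since $R$ and $R'$ are disjoint, the last two areas add up to at most $UV-pp'-D$, where
$$D=|\{s>p,\ s'\le p'\}\setminus R|+|\{s\le p,\ s'>p'\}\setminus R'| .$$
Therefore
$$\Phi\ge\tfrac12\big[(U-V)^2-(p-p')^2\big]+D. \tag{6}$$

*The first term of (6).* We have $\partial y_X/\partial X=(1+\lambda\sqrt X)^{-3}\in(0,1)$. So $e=y_U-y_V$ lies in $[0,U-V]$, and $p-p'=U-V-e$. The first term is thus at least $\frac12(U-V)e$. Since $\int_0^\infty y_X\,d\lambda=\sqrt X$, its integral is at least $\frac12(a^2-b^2)(a-b)$.

*The second term of (6).* With complements taken in $(0,U)\times(0,V)$, Fubini's theorem gives
$$\int_0^\infty D\,d\lambda=\iint_{R^c}\big(W_U(s)-W_V(s')\big)_++\iint_{R'^c}\big(W_V(s')-W_U(s)\big)_+ .$$
Substitute $\alpha=(W_U(s)+1/c)^{-1}$ and $\beta=(W_V(s')+1/c)^{-1}$. Both maps are decreasing bijections onto $(0,c)$. We have
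$$\left|\frac{ds}{d\alpha}\right|=\frac{2\,(W_U+1/c)^2}{(W_U+1/a)^3}\ge2\alpha,$$
and likewise $|ds'/d\beta|\ge2\beta$. Also $W_U-W_V=(\beta-\alpha)/(\alpha\beta)$. Regarding $R$ and $R'$ as subsets of $(0,c)^2$, we get
$$\int_0^\infty D\,d\lambda\ge4\iint_{R^c}(\beta-\alpha)_+\,d\alpha\,d\beta+4\iint_{R'^c}(\alpha-\beta)_+\,d\alpha\,d\beta. \tag{7}$$

The entries $(i,j)$ and $(j,i)$ are read at most $2k$ times in total. Suppose the last of these readings is of $(i,j)$, at visit $t$; the other case is symmetric. Enlarge its rectangle in (4) to $\{t_i(s)\ge t\}\times(0,V]$. The sets remain disjoint, because $t_i(s)<t$ on $R'$. The right side of (7) can only decrease.

Each remaining reading of $(i,j)$ contributes a condition $s'\le x_j(t)$, which has the form $\beta\ge\text{const}$. Each remaining reading of $(j,i)$ contributes a condition $\alpha\ge\text{const}$. There are at most $2k-1$ such constants, so they cut $(0,c)$ into at most $2k$ open intervals $Q$. If there are no readings, take $Q=(0,c)$.

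On $Q\times Q$, membership in $R$ depends only on $\alpha$, and membership in $R'$ depends only on $\beta$. Since the sets are disjoint, one of them misses $Q\times Q$ entirely. This square therefore contributes at least $4|Q|^3/6$ to (7). By convexity, the total is at least
$$\tfrac23\sum_Q|Q|^3\ge\frac23\,\frac{c^3}{(2k)^2}=\frac{c^3}{6k^2}.\qquad∎$$

**Theorem 1.** Let $A$ be an irreducible Stieltjes matrix, and let $M$ be dominated by a schedule that reads each entry at most $k$ times. Then
$$\gamma(M)\le G\le12k^2+3 .$$

*Proof.* Put $\kappa=12k^2$ and $g=\kappa+3$. In the notation of Lemma 4, let $m=(a+b)/2\ge1$ and $d=|a-b|/2$, so that $c=m-d$. Lemma 4 and (5) give
$$\big\langle 2md^2+(m-d)^3/\kappa-m\big\rangle\le0 .$$
We use three elementary inequalities, the last of which holds for $\kappa\ge9$:
$$(m-d)^3\ge m^3-3m^2d,\qquad \frac{3md}{\kappa}\le d^2+\frac{9m^2}{4\kappa^2},\qquad \frac1\kappa-\frac9{4\kappa^2}\ge\frac1g .$$
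They yield $\langle md^2+m(m^2-g)/g\rangle\le0$.

Now $m(m^2-g)\ge\sqrt g\,(m^2-g)$ and $md^2\ge d^2/\sqrt g$. Hence $\langle m^2+d^2\rangle\le g$. Since $m^2+d^2=(X_i+X_j)/2$, the left side is $G$. Lemma 3 completes the proof. ∎

The remaining two bounds use an energy inequality. Put
$$\delta_t=x_{i_t}(t)-x_{i_t}(t-1),\qquad C_{ij}=X_iX_j-|R_{ij}|-|R'_{ij}| .$$
Neither $R_{ij}$ nor $R'_{ij}$ meets $(0,1]^2$, so $C_{ij}\ge1$.

**Lemma 5.** $\;1+\sum_t\pi_{i_t}\delta_t^2+\langle C\rangle\le2G$.

*Proof.* Integrating the equality in (3) over $(0,X_i]$ gives
$$\tfrac12\Big(X_i^2+1+\sum_{t:\,i_t=i}\delta_t^2\Big)=X_i+\sum_jP_{ij}|R_{ij}| .$$
Multiply by $2\pi_i$ and sum over $i$. By symmetry,
$$2\langle|R_{ij}|\rangle=\langle X_iX_j\rangle-\langle C\rangle\le\langle X_i^2\rangle-\langle C\rangle,$$
and the claim follows. ∎

**Theorem 2.** Let $A$ be an irreducible Stieltjes matrix, and let $M$ be dominated by a schedule that visits each unknown at most $r$ times. Then $\gamma(M)\le G\le2r+1$.

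*Proof.* We have $G-1=\sum_t\pi_{i_t}\delta_t$ and $\sum_t\pi_{i_t}\le r$. Lemma 5 and $C_{ij}\ge1$ give $\sum_t\pi_{i_t}\delta_t^2\le2(G-1)$. By the Cauchy–Schwarz inequality, $(G-1)^2\le2r(G-1)$. ∎

A superlinear gain therefore needs long rows. It also needs a very large matrix.

**Theorem 3.** Under the assumptions of Theorem 1, with $A$ of order $N$,
$$\gamma(M)\le G\le24k\big(1+2\log_2(kN^2)\big)^2 .$$

*Proof.* Delete the empty visits, so that $K+1\le kN^2$. Put $\Lambda=1+2\log_2(K+1)$ and $\ell=4\Lambda$. We compare the times that an unknown needs to rise by $\ell$ and by $2\ell$.

*Two potentials.* Let $\tau_i(s)=s-1$ for $s\le1$. If $t=t_i(s)\ge1$, let
$$\tau_i(s)=t-1+\frac{s-x_i(t-1)}{\delta_t}\in(t-1,t].$$
For $s\le X_i$, define
$$g_i(s)=\log_2\frac{(K+1)(\tau_i(s)-\tau_i(s-\ell))}{\ell},\qquad f_i(s)=\log_2\frac{(K+1)(\tau_i(s)-\tau_i(s-2\ell))}{\ell}.$$
Since $\delta_t\le K$, we have $\ell/(K+1)\le\tau_i(s)-\tau_i(s-\ell)\le K+\ell$. So $g_i$ and $f_i$ take values in $[0,\Lambda]$.

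The arithmetic-geometric mean inequality gives $f_i(s)\ge1+\frac12(g_i(s)+g_i(s-\ell))$. Put $\bar f=\sum_i\pi_i\int_0^{X_i}f_i$, and define $\bar g$ in the same way. Then
$$\bar f\ge\bar g+G-\ell\Lambda/2. \tag{8}$$

*Delivery of levels.* Say that a level $s'$ of $j$ is *delivered* to $i$ at visit $t$ if $z_{ij}(t-1)<s'\le z_{ij}(t)$. Let $\psi_{ij}$ map this interval increasingly and affinely onto $(x_i(t-1),x_i(t)]$. Because $\delta_t=\sum_jP_{ij}(z_{ij}(t)-z_{ij}(t-1))$ for a visit $t$ to $i$,
$$\sum_jP_{ij}\int_0^{z_{ij}(K)}g_i(\psi_{ij}(s'))\,ds'=\int_1^{X_i}g_i . \tag{9}$$

For $s'$ delivered at $t$, put $w_{ij}(s')=x_i(t)-x_i(t_j(s'))$. If $x_i(t_j(s'))<s\le x_i(t-1)$, then $t_j(s')<t_i(s)<t$. In that case $(s,s')$ lies in neither $R_{ij}$ nor $R'_{ij}$. Hence, by Lemma 5,
$$\Big\langle\int_0^{z_{ij}(K)} w_{ij}\Big\rangle\le\langle C\rangle+\sum_t\pi_{i_t}\delta_t^2\le2G. \tag{10}$$

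*Good levels.* Call a level $s'$ of $j$ *good* for $i$ if the following hold:

1. it is delivered to $i$, say at visit $t$;
2. $s'-2\ell$ is delivered at the same visit;
3. $s'-2\ell>1$;
4. $w_{ij}(s'-2\ell)<\ell$.

The levels failing condition 1 have average measure $\langle X_j-z_{ij}(K)\rangle=1$. The levels whose first failure is condition 2, 3 or 4 have average measure at most $2\ell k$, $1$ and $2G/\ell$, respectively. The last of these bounds follows from (10).

Let $s'$ be good, and put $s=\psi_{ij}(s')$ and $t_0=t_j(s'-2\ell)\ge1$. Then $\tau_j(s')\le t-1<\tau_i(s)$. Visit $t_0$ is to $j$, so condition 4 gives $s-\ell<x_i(t_0)=x_i(t_0-1)$. Thus $\tau_i(s-\ell)\le t_0-1<\tau_j(s'-2\ell)$. Together these show that $f_j(s')\le g_i(s)$.

Use this and (9) on the good levels, and $f_j\le\Lambda$ on the others. We obtain
$$\bar f\le\bar g+\Lambda(2+2\ell k+2G/\ell).$$
With (8) and $\ell=4\Lambda$, this gives $G\le16k\Lambda^2+4\Lambda^2+4\Lambda\le24k\Lambda^2$. ∎

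## 4 A schedule with quadratic gain

By Lemma 1, we need a schedule that carries a random walk for about $12k^2$ steps. Each vertex will have its own list of time stamps. At every step the walk moves forward in time. However, its position in the list of the current vertex will perform an almost unbiased random walk, so it takes quadratically many steps to reach the end of a list.

Fix an integer $q\ge1$ and put $\nu=2qk$. A *type* is a residue modulo $2q$.

**Definition 3.** A sequence of types $\theta_1,\dots,\theta_m$ is *admissible* if there are $c_1,\dots,c_m\in\{1,\dots,\nu\}$ with $c_l\equiv\theta_l\pmod{2q}$ and $c_{l+1}>c_l-q$. Let $p_m$ be the probability that $m$ independent uniform types are admissible, with $p_0=1$.

**Lemma 6.** $\displaystyle\sum_{m\ge0}p_m\ge\frac{3(2k-1)^2}{1+6k/q}$.

*Proof.* Put $y_0=0$. Let $c_l$ be the least integer greater than $y_{l-1}$ that is congruent to $\theta_l$, and put $y_l=(c_l-q)_+$. Let $T$ be the first $l$ with $c_l>\nu$. If $T>m$, the first $m$ types are admissible. Hence $\sum_mp_m\ge\mathbb ET$.

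We have $y_l=(y_{l-1}+\xi_l)_+$, where $\xi_l$ is uniform on $\{1-q,\dots,q\}$ and independent of the past. Thus $\mathbb E\xi_l=\frac12$ and $\mathbb E\xi_l^2=(2q^2+1)/6$. Any $2k$ consecutive values $\xi_l=q$ stop the process, so $\mathbb ET<\infty$.

For $l\le T$ we have $y_{l-1}\le\nu-q$. The conditional mean of $y_l^2-y_{l-1}^2$ is therefore at most $\nu+q^2/3$. Since $y_T>\nu-q$, summing up to $T$ gives
$$(\nu-q)^2\le(\nu+q^2/3)\,\mathbb ET,$$
which is the claim. ∎

We use the following known result.

**Lemma 7** ([8], [9, Theorem 10], [6, Lemma 2.4]). For every $n$ and $\varepsilon>0$, there is a finitely supported random sequence of integers $s_1<\dots<s_n$ with the following property. For any index sets $I,I'$ of equal size, the laws of $(s_i)_{i\in I}$ and $(s_i)_{i\in I'}$ have total variation distance at most $\varepsilon$.

The integers required grow like a tower of exponentials whose height is about $n$. This is why our matrices are so large.

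**Lemma 8.** For every $\varepsilon>0$, there are a finite irreducible reversible chain $P$ with zero diagonal and stationary law $\pi$, a type for each ordered adjacent pair, and a schedule $\sigma$ on the graph of $P$, such that:

1. if $(u,v)$ has type $\theta$, then $(v,u)$ has type $\theta+q$;
2. $\sum_u\pi_ue(u)\le\varepsilon$, where $e(u)$ is the total variation distance between the law of the type of a step from $u$ and the uniform law;
3. $\sigma$ reads each entry $k$ times and carries every walk whose sequence of types is admissible.

*Proof.* Let $[c]_\theta$ be the least integer at least $c$ that is congruent to $\theta$ modulo $2q$. Consider disjoint increasing sequences $u=(u_1,\dots,u_\nu)$ and $v=(v_1,\dots,v_\nu)$. Say that $(u,v)$ has type $\theta$ if
$$u_c<v_{c'}\iff[c]_\theta<[c']_{\theta+q}\qquad\text{for all }c,c'.$$
The keys on the right are nondecreasing in $c$ and $c'$ and are never equal. So this prescribes one interleaving of $u$ and $v$, and property 1 holds.

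Different types give different interleavings. For $1\le\theta\le q$, the initial run consists of exactly $\theta$ terms of $u$. For $q<\theta\le2q$, it consists of exactly $\theta-q$ terms of $v$.

If $(u,v)$ has type $\theta$, then
$$c\equiv\theta\ \text{ and }\ c'>c-q\quad\Longrightarrow\quad u_c<v_{c'}, \tag{11}$$
because $[c]_\theta=c$ and $[c']_{\theta+q}\ge c+q$.

Take the sequence of Lemma 7 with $n=2\nu$. Choose an independent uniform type, and split the sequence into a pair $(u,v)$ of that type. Let $w(u,v)$ be the probability of this pair. Then $w$ is symmetric and $w(u,u)=0$. On the sequences that occur, put $\pi_u=\sum_vw(u,v)$ and $P_{uv}=w(u,v)/\pi_u$.

Let $\pi^\theta$ be the law of $u$ given the type $\theta$. These laws are pairwise within $\varepsilon$, and their mean is $\pi$. Hence
$$\sum_u\pi_ue(u)=\frac1{2q}\sum_\theta\frac12\sum_u|\pi^\theta_u-\pi_u|\le\varepsilon .$$
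The mean of $e$ is at most $\varepsilon$ on some connected component. Keep only that component and renormalize $\pi$. This gives property 2.

For each ordered adjacent pair $(u,v)$, there are $k$ indices $c\in\{1,\dots,\nu\}$ congruent to its type. For each of them, create the visit $(v,\{u\})$ with time stamp $u_c$. Let $\sigma$ list the visits by increasing stamp, with ties in any order. Along a walk with admissible types, the indices $c_l$ of Definition 3 select visits whose stamps increase strictly, by (11). This gives property 3. ∎

It remains to turn long walks into a bound in the energy norm. Call $M$ *regular* if $I-MA\ge0$ and $I-AM\ge0$.

Suppose that $M$ sums a finite family of walks that contains all walks of length zero and is closed under deleting the first or the last step. Then $M\le I+MJ$ and $M\le I+JM$, so $M$ is regular. In particular, $M_\sigma$ is regular. The next lemma is a variant of the classical comparison theorem for regular splittings [16].

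**Lemma 9.** If $M$ and $M'$ are regular and $M\le M'$, then $\|I-M'A\|_A\le\|I-MA\|_A$.

*Proof.* Put $Z=A^{-1}-M$ and $Z'=A^{-1}-M'=(I-M'A)A^{-1}$. Then $0\le Z'\le Z$. Each of $Z,Z^T,Z',Z'^T$ has a nonnegative product with $A$ on either side.

The number $\|I-MA\|_A^2$ is the spectral radius of $Z^TAZA$, and
$$(Z^TAZA)^pA^{-1}=Z^TAZA\cdots Z^TAZ .$$
Replace the factors $Z$ and $Z^T$ by their primed versions, one at a time. At each replacement, group every $A$ on the left of that factor with the factor preceding it. Group every $A$ on the right with the factor following it. All groups are nonnegative, so
$$0\le(Z'^TAZ'A)^pA^{-1}\le(Z^TAZA)^pA^{-1}.$$
Take norms and $p$-th roots, and let $p\to\infty$. ∎

**Theorem 4.** Let $k\ge1$ and $0<g<3(2k-1)^2$. There are an irreducible Stieltjes matrix $A$, with $\mu$ as close to $1$ as desired, and a schedule $\sigma$ reading each entry $k$ times, such that $\gamma(M_\sigma)>g$. Consequently,
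$$12k^2-12k+3\le\Gamma_k\le12k^2+3 .$$

*Proof.* By Lemma 6, choose $q$ and then $m$ so that $G_0=\sum_{l=0}^mp_l>g$. Choose $\eta\in(0,1)$ so that $G_1=(1-\eta)G_0+\eta/2>g$. Apply Lemma 8 with a small $\varepsilon$, to be fixed last. Put
$$\varphi_u=\sqrt{\pi_u},\qquad Y_{uv}=\varphi_uP_{uv}/\varphi_v,\qquad A=I-\mu Y\quad(0<\mu<1).$$
The matrix $Y$ is symmetric, nonnegative and irreducible, and $Y\varphi=\varphi$. So $A$ is a Stieltjes matrix with $A\preceq2I$, and $J=\mu Y$ has spectral radius $\mu$.

*A minorant.* Let $F$ sum the walks of length at most $m$ with admissible types. It is regular, $I\le F\le M_\sigma$, and $\|F\|_2\le m+1$. Lemma 9, applied to $0$ and $F$, gives $\|I-FA\|_A\le1$. The matrix
$$M=(1-\eta)F+\tfrac\eta2I$$
is also regular, and $M\le M_\sigma$. By Lemma 9, it suffices to prove $\gamma(M)>g$.

Put $E=I-MA$ and $\overline M=M+M^T-M^TAM$. Then
$$\|x\|_A^2-\|Ex\|_A^2=(Ax)^T\overline M(Ax),\qquad 1-\|E\|_A^2=\lambda_{\min}(\overline MA). \tag{12}$$
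Since $E=(1-\eta)(I-FA)+\eta(I-A/2)$, convexity of the squared norm gives
$$\overline M\succeq\eta(I-A/4)\succeq\tfrac\eta2I .$$

*The limit $\mu\to1$.* A subscript $*$ denotes the value at $\mu=1$. As $\mu\to1$, we have $\overline M\to\overline M_*\succeq\frac\eta2I$ and $(1-\mu)A^{-1}\to\varphi\varphi^T$. Therefore
$$\frac{1-\mu}{\lambda_{\min}(\overline MA)}=\lambda_{\max}\Big(\overline M^{-1/2}(1-\mu)A^{-1}\overline M^{-1/2}\Big)\longrightarrow\varphi^T\overline M_*^{-1}\varphi .$$
By (12), $\|E\|_A\to1$ and
$$\gamma(M)\longrightarrow\frac1{2\,\varphi^T\overline M_*^{-1}\varphi}. \tag{13}$$

*Evaluation of the limit.* Let $u=u^0,u^1,\dots$ be the chain $P$ started at $u$. Let $d(u)\le1$ be the total variation distance between the law of its first $m$ types and that of independent uniform types. Replacing the types one at a time gives $d(u)\le\sum_{l<m}\mathbb E\,e(u^l)$. By stationarity, $\sum_u\pi_ud(u)\le m\varepsilon$.

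The number $(F_*^T\varphi)_u/\varphi_u$ is the sum, over $0\le l\le m$, of the probabilities that the first $l$ types are admissible. It differs from $G_0$ by at most $m\,d(u)$.

The same bound holds for $(F_*\varphi)_u/\varphi_u$. There the walk is traversed backwards, which reverses the types and adds $q$ to each. This operation preserves the uniform law. Hence
$$\|F_*\varphi-G_0\varphi\|_2^2\le m^3\varepsilon,\qquad\|F_*^T\varphi-G_0\varphi\|_2^2\le m^3\varepsilon .$$

Since $A_*\varphi=0$, it follows that $\overline M_*\varphi=2G_1\varphi+O(\sqrt\varepsilon)$ in the Euclidean norm, with a constant depending only on $m$. Multiplying by $\varphi^T\overline M_*^{-1}$ gives
$$1=2G_1\,\varphi^T\overline M_*^{-1}\varphi+O(\sqrt\varepsilon/\eta).$$
For small $\varepsilon$, the limit (13) therefore exceeds $g$. So $\gamma(M_\sigma)>g$ for all $\mu$ close enough to $1$. The upper bound on $\Gamma_k$ is Theorem 1. ∎

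The quadratic gain also holds for a symmetric preconditioner.

**Corollary 1.** For $0<g<3(2k-1)^2$, the pair $A,\sigma$ can be chosen so that $\overline M_\sigma=M_\sigma+M_\sigma^T-M_\sigma^TAM_\sigma$ is symmetric positive definite and
$$\operatorname{cond}(\overline M_\sigma A)\le\frac{\operatorname{cond}(A)}{2g}.$$
Applying $\overline M_\sigma$ uses each off-diagonal entry $2k+1$ times and no parameters.

*Proof.* Apply Theorem 4 with a number slightly larger than $g$, and put $E=I-M_\sigma A$. By (12), the spectrum of $\overline M_\sigma A$ lies in $[1-\|E\|_A^2,1]$. By Theorem 1, $\|E\|_A\to1$ as $\mu\to1$. Hence $1-\|E\|_A^2\ge2g(1-\mu)$ for $\mu$ near $1$. Also $\operatorname{cond}(A)\ge1/(1-\mu)$, which gives the bound.

To apply $\overline M_\sigma$, apply $M_\sigma$, form the residual, and correct with $M_\sigma^T$. By Lemma 1, $M_\sigma^T$ is produced by reversing $\sigma$ and replacing each visit $(v,\{u\})$ by $(u,\{v\})$. ∎

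## 5 Comparison on the model problem

The estimate in [10] concerns the periodic problem, so we first compute the gains for the Dirichlet matrix. Define $\beta_0=1$ and $\beta_l=(\beta_{l-1}-\frac16)^2/\beta_{l-1}$. Thus
$$\beta_1=\frac{25}{36},\qquad\beta_2=\frac{361}{900},\qquad\beta_3=\frac{44521}{324900}.$$

**Lemma 10.** For the model problem, with $p$ and $r$ fixed and $h\to0$:

1. the gain of HSSOR tends to $1/\beta_3=7.297\ldots$;
2. the gain of $p$ steps of SSOR tends to $4p$;
3. the gain of $r$ lexicographic Gauss–Seidel sweeps started from $x=b$ tends to $2r+1$.

*Proof.* The vector $\varphi$ is a normalized product of sines. So $L_l\varphi$ and $L_l^T\varphi$ both equal $\varphi/6+o(1)$ in the Euclidean norm.

The matrix $B_{l-1}$ commutes with $L_l$ and $L_l^T$, and $\|L_l\|_2\le\frac16$. On an eigenspace of $B_{l-1}$ with eigenvalue $\lambda\ge\beta_{l-1}$, formula (2) gives $B_l\succeq\lambda^{-1}(\lambda-\frac16)^2I\succeq\beta_lI$. By induction, $B_l\succeq\beta_lI$ and $B_l\varphi=\beta_l\varphi+o(1)$. Moreover,
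$$0\preceq B_3-A=\sum_lL_lB_{l-1}^{-1}L_l^T\preceq\sum_l\frac{I}{36\beta_{l-1}}=\beta_3I .$$
Hence the spectrum of $B_3^{-1}A$ lies in $(0,1]$, and
$$\frac{1-\mu}{1-\mu+\beta_3}\le\lambda_{\min}(B_3^{-1}A)\le\frac{1-\mu}{\varphi^TB_3\varphi}.$$
This proves part 1.

Put $L=L_1+L_2+L_3$. The SSOR preconditioner is $A+LL^T$, with $\|L\|_2\le\frac12$ and $L^T\varphi=\varphi/2+o(1)$. By the same argument, its error operator has energy norm $1-(4+o(1))(1-\mu)$. This operator is self-adjoint in the $A$ inner product, so part 2 follows.

The SSOR error operator is the product of the Gauss–Seidel error operator $Q$ and its adjoint. Thus $\|Q\|_A=1-(2+o(1))(1-\mu)$. The error operator in part 3 is $Q^rJ$, so the gain is at least $2r+1-o(1)$. Theorem 2 gives the reverse bound. ∎

**Theorem 5.** For the model problem, consider all $M$ dominated by a schedule with at most $r$ visits per unknown. The supremum of their gains is at most $2r+1$, and for fixed $r$ it tends to $2r+1$ as $h\to0$. If such an $M$ is symmetric positive definite and $\lambda_{\max}(MA)\ge1$, then
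$$\operatorname{cond}(MA)\ge\frac{2}{(2r+1)\pi^2}\,h^{-2}.$$

*Proof.* Combine Theorem 2 with Lemmas 3 and 10, and use $1-\mu\le\pi^2h^2/2$. ∎

HSSOR satisfies $\lambda_{\max}(B_3^{-1}A)=1$, because $B_3-A$ annihilates the first coordinate vector. Its condition number is therefore asymptotic to $2\beta_3\pi^{-2}h^{-2}\approx0.0278h^{-2}$. The lower bound for $r=8$ is about $0.0119h^{-2}$.

**Table 1.** Limiting gains on the model problem, from Lemma 10 and Theorem 5.

| Method | Visits $r$ | Readings $k$ | Gain as $h\to0$ |
|---|---|---|---|
| SSOR | 2 | 1 | 4 |
| HSSOR | 8 | 4 | 7.297… |
| Four steps of SSOR | 8 | 4 | 16 |
| Eight Gauss–Seidel sweeps from $x=b$ | 8 | 8 | 17 |
| Any dominated method | 8 | any | at most 17 |

With the values of $r$ and $k$ that HSSOR uses, its limiting gain can be increased by a factor $2.19$, but not by a factor $2.33$. The number $k$ is a maximum over the entries, so equal $k$ does not mean equal work: HSSOR makes 14 readings per interior row, and four steps of SSOR make 24.

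If only $k$ is prescribed, then $r\le6k$ once empty visits are deleted. The best limiting gain on the model problem then lies between $4k$ and $12k+1$. We do not determine the constant in this case.

## 6 Conclusion

On Stieltjes matrices, the best gain in the energy norm that $k$ readings of each entry can give without overrelaxation is $12k^2+O(k)$. The order of the operations alone can therefore exceed the gain of Chebyshev acceleration. By Theorem 3, for large $k$ this happens only on matrices of order at least $\exp(c\sqrt k)$. Our examples come from a construction of tower size, and the least possible order remains open.

On the three-dimensional model problem, the best limiting gain with $r$ visits per unknown is exactly $2r+1$. Within this class, a bounded number of visits can improve the constant of HSSOR but not its order $h^{-2}$.

## References

1. J. R. Appleyard and I. M. Cheshire, Nested factorization, SPE Reservoir Simulation Symposium, paper 12264, 1983.
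2. D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra Appl.* 2 (1969), 199–222.
3. V. Conrad and Y. Wallach, A faster SSOR algorithm, *Numer. Math.* 27 (1977), 371–372.
4. L. Florescu, Y. Peres and M. Z. Rácz, Optimal control for diffusions on graphs, *SIAM J. Discrete Math.* 32 (2018), 2941–2972.
5. G. H. Golub and R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, *Numer. Math.* 3 (1961), 147–168.
6. N. Gravin, E. Sun and Z. G. Tang, Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity, FOCS 2023; arXiv:2204.01418.
7. A. G. Greenberg and R. J. Vanderbei, Quicker convergence for iterative numerical solutions to stochastic problems: probabilistic interpretations, ordering heuristics, and parallel processing, *Probab. Engrg. Inform. Sci.* 4 (1990), 493–521.
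8. S. K. Jakobsen, A numbers-on-foreheads game, MFCS 2015.
9. S. K. Jakobsen, T. B. Sørensen and V. Conitzer, Timeability of extensive-form games, ITCS 2016; arXiv:1502.03430.
10. P. Kumar, Analysis of hierarchical SSOR for three dimensional isotropic model problem, arXiv:1207.1974, 2012.
11. P. Kumar, L. Grigori, F. Nataf and Q. Niu, On relaxed nested factorization and combination preconditioning, *Int. J. Comput. Math.* 93 (2016).
12. P. Kumar, L. Grigori, Q. Niu and F. Nataf, Fourier analysis of modified nested factorization preconditioner for three-dimensional isotropic problems, INRIA report inria-00448291, 2010.
13. D. M. Malioutov, J. K. Johnson and A. S. Willsky, Walk-sums and belief propagation in Gaussian graphical models, *J. Mach. Learn. Res.* 7 (2006), 2031–2064.
14. M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick, Maximum overhang, *Amer. Math. Monthly* 116 (2009), 763–787.
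15. R. S. Varga, Orderings of the successive overrelaxation scheme, *Pacific J. Math.* 9 (1959), 925–939.
16. R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, 2000.
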